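# Dynamic Watermarking: A Proof of the Security Guarantee by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked control system must act on measurements from sensors that may be lying. In dynamic watermarking, the actuators add a secret random signal to their inputs and test the reported measurements for its trace. Satchidanandan and Kumar proved that, in a fully observed linear Gaussian system whose input matrix has full row rank, sensors that pass two second-moment tests can distort the process noise only by a signal of zero average power. Their proof rests on the martingale stability theorem.

This paper proves the same theorem, for arbitrary control policies and arbitrary randomized, history-dependent sensor attacks, with no martingales and no estimates. The watermark has a mirror image that the sensors cannot tell from the original. By Kolmogorov's zero–one law, a report that correlates correctly with one does so with the other, and averaging the two correlations gives the theorem. The argument also covers scalar Gaussian ARX and ARMAX systems, and scalar systems with finite-variance non-Gaussian noise and a matched watermark. A separate short estimate covers partially observed single-input, single-output Gaussian systems with $CB\neq0$, a condition that cannot be dropped.

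## I. Introduction

Power grids, vehicles and process plants are controlled over networks, and their controllers know the physical world only through what sensors tell them. A compromised sensor can simulate a healthy plant and report the simulation. Dynamic watermarking defends against this by having each actuator add a private random excitation, the watermark, to its input.

The main theorem of Satchidanandan and Kumar [1] says that this defense works against every sensor strategy: if the reports pass two tests, the distortion they add to the process noise has zero power. It appears there as Theorem 1 for scalar Gaussian systems with nonzero input gain, and as Theorem 6 for fully observed multi-input, multi-output (MIMO) Gaussian systems with an input matrix of full row rank.

The apparent difficulty is feedback. False reports change the inputs, which change the state, which informs the next false report. However, the whole loop is driven by the *sum* of the watermark's effect and the process noise. Nothing the sensors see or do depends on how that sum is split. We exhibit a second split with the same distribution as the true one, and show that a report which passes the tests has the right correlation with both watermarks. The average of the two watermarks is a linear function of the sum itself, so the report is perfectly correlated with the truth.

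Section II reviews earlier work, and Section III states the model. Section IV proves the one lemma needed for the main theorem, which is deduced in Section V for single-input, single-output (SISO) systems and in Section VI for MIMO systems. Sections VII–IX treat the other models of [1] and are not needed for the main theorem. Section X concludes.

## II. Prior Work

Mo and Sinopoli [2] proposed secret excitation as a defense against replay attacks, and Weerakkody, Mo and Sinopoli [3] extended it to a more capable attacker. The guarantee against arbitrary sensor attacks is due to [1], as are all the models and tests below. The same authors later studied which tests are needed [4] and how to design watermarks for other noise distributions [5].

Hespanhol, Porter, Vasudevan and Aswani [6] obtained a zero-power guarantee for general partially observed linear systems, later extended to time-varying systems [7]. These results concern a structured family of attacks, which combine a multiple of the true output with a simulated trajectory. They therefore do not give the theorem considered here.

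The closest argument is that of [1], and we know of no simpler earlier proof for arbitrary attacks. It builds a filtration and uses a Markov property to compute the conditional mean of the process noise. It then applies the martingale stability theorem (see [8]) to the remainder, solves for the correlation between distortion and noise, and absorbs an error term into the energy of the distortion.

We keep two ideas from that proof: the tests fix the correlation between the report and the watermark, and one should regress on the sum of watermark and noise. The rest is replaced by a reflection. Reflecting a symmetric random variable is a classical device, but to our knowledge it has not been used to prove this guarantee.

Besides elementary properties of Gaussian vectors, the main proof uses two textbook results [9]. One is the strong law of large numbers for i.i.d. integrable variables, which [1] also uses. The other is Kolmogorov's zero–one law: an event determined by a sequence of independent random vectors, and unaffected by changing finitely many of them, has probability 0 or 1.

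## III. Problem Formulation

Write $x^k=(x[0],\dots,x[k])$. The plant, the actuators and the sensors obey

$$
\begin{aligned}
x[k+1]&=Ax[k]+Bu[k]+w[k+1],\\
u[k]&=g_k(z^k)+e[k],\\
z[k]&=\phi_k(\theta,x^k).
\end{aligned}
$$

Here $x[k]\in\mathbb R^n$ is the state, $z[k]\in\mathbb R^n$ is the report, and $e[k]\in\mathbb R^m$ is the watermark. The random element $\theta$ consists of the initial state and all the private randomness of the sensors. The sequences $e$ and $w$ are each i.i.d. with mean zero and covariances $\sigma_e^2I$ and $\sigma_w^2I$, where $\sigma_e,\sigma_w>0$. The three objects $\theta$, $e$ and $w$ are independent.

The control policy $g_k$ and the attack $\phi_k$ are arbitrary measurable maps. Thus the sensors may collude, randomize, and use the model, the policy and the entire history of the state. As in [1], they are not told the values of the watermark. No stability is assumed, and the reports need not have any moments.

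Define the true and reported residuals

$$
s[k]:=Be[k]+w[k+1],\qquad r[k]:=z[k+1]-Az[k]-Bg_k(z^k).
$$

The additive distortion of [1] is their difference, $v[k+1]:=r[k]-s[k]$.

**Definition.** The *power* of a sequence $f$ is $\limsup_{T\to\infty}\frac1T\sum_{k=1}^{T}\|f[k]\|^2$. For two sequences, write

$$
\langle f,h\rangle:=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}f[k]\,h[k]^{\top}.
$$

An equation involving $\langle f,h\rangle$ includes the assertion that the limit exists.

By the strong law, almost surely

$$
\langle e,e\rangle=\sigma_e^2I,\qquad \langle s,s\rangle=\Sigma:=\sigma_e^2BB^\top+\sigma_w^2I. \tag{1}
$$

The goal is to show that $v$ has zero power on almost every sample path on which the tests are passed. We do not assume that they are passed with probability one.

## IV. The Mirror Watermark

The closed loop can be written as

$$
z[k]=\phi_k(\theta,x^k),\qquad x[k+1]=Ax[k]+Bg_k(z^k)+s[k].
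$$

By induction on $k$, the sequences $x$ and $z$ are determined by $\theta$ and the sequence $s$. Hence

$$
r\ \text{is a measurable function of}\ (\theta,s). \tag{2}
$$

Now define the *mirror watermark*

$$
e'[k]:=2Gs[k]-e[k],\qquad G:=\sigma_e^2B^\top\Sigma^{-1}.
$$

Suppose that $e$ and $w$ are Gaussian. Then $\xi[k]:=e[k]-Gs[k]$ is independent of $s[k]$, because the two are jointly Gaussian with cross-covariance $\sigma_e^2B^\top-G\Sigma=0$. Moreover $e=Gs+\xi$ and $e'=Gs-\xi$, and $-\xi[k]$ has the same law as $\xi[k]$. Therefore

$$
(s[k],e'[k])\ \text{has the same law as}\ (s[k],e[k]). \tag{3}
$$

**Lemma 1.** *Suppose that the pairs $(s[k],e[k])$ are i.i.d. and independent of $\theta$, and that (2) and (3) hold. Let $M$ be a constant matrix. Then, almost surely,*

$$
\langle r,e\rangle=M\quad\Longrightarrow\quad\langle r,Gs\rangle=M.
$$

*Proof.* Condition on $(\theta,s)$. By (2), $r$ becomes a fixed sequence. The vectors $e[k]$ remain independent, each having its conditional law given $s[k]$. The event $E=\{\langle r,e\rangle=M\}$ is unaffected by changing finitely many of them, so its conditional probability is 0 or 1.

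By (3), the sequence $e'$ has the same conditional law as $e$. So $E'=\{\langle r,e'\rangle=M\}$ has the same conditional probability as $E$. Whether this common value is 0 or 1, the event $E\setminus E'$ has conditional probability 0, and hence probability 0. On $E\cap E'$, average the two limits and use $(e+e')/2=Gs$. ∎

## V. The Security Guarantee: The SISO Case with Gaussian Noise

Let $n=m=1$ and write $B=b$. The tests of [1] are as follows.

1. **Actuator Test 1:** $\langle r-be,\,r-be\rangle=\sigma_w^2$.
2. **Actuator Test 2:** $\langle r,r\rangle=b^2\sigma_e^2+\sigma_w^2=\Sigma$.

**Theorem 1** ([1, Theorem 1]). *Let $e$ and $w$ be Gaussian, and let $b\ne0$. Almost surely, if both tests are passed, then*

$$
\lim_{T\to\infty}\frac1T\sum_{k=1}^Tv[k]^2=0.
$$

*Proof.* Since $2b\,re=r^2+b^2e^2-(r-be)^2$, the tests and (1) give $\langle r,e\rangle=b\sigma_e^2=G\Sigma$. As $G\neq0$, Lemma 1 gives $\langle r,s\rangle=\Sigma$. Hence

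$$
\langle r-s,\,r-s\rangle=\Sigma-2\Sigma+\Sigma=0. \qquad ∎
$$

**Remark.** The condition $b\neq0$ is implicit in [1], whose proof uses $\sigma_w^2/(b^2\sigma_e^2+\sigma_w^2)<1$. The next remark shows that it is necessary.

## VI. The Security Guarantee: MIMO Systems with Gaussian Noise

For general $n$ and $m$, the tests of [1] are the following, with actuator $i$ checking column $i$ of the second.

1. **Actuator Test 1:** $\langle r,r\rangle=\Sigma$.
2. **Actuator Test 2:** $\langle r,e\rangle=\sigma_e^2B$.

**Theorem 2** ([1, Theorem 6]). *Let $e$ and $w$ be Gaussian, and let $B$ have rank $n$. Almost surely, if both tests are passed, then*

$$
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\|v[k]\|^2=0.
$$

*Proof.* Test 2 and Lemma 1 give $\langle r,Gs\rangle=\sigma_e^2B=\Sigma G^\top$. The matrix $G^\top$ has rank $n$, so it has a right inverse. Multiplying by that inverse gives $\langle r,s\rangle=\Sigma$. By Test 1 and (1),

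$$
\langle r-s,\,r-s\rangle=\Sigma-\Sigma-\Sigma^\top+\Sigma=0.
$$

Take the trace. ∎

This completes the proof of the main theorem of [1] in both its forms.

**Remark.** The rank condition is necessary. If $B^\top c=0$ for a unit vector $c$, the sensors, which can compute $s$, may report so that

$$
r[k]=(I-2cc^\top)s[k]=Be[k]+(I-2cc^\top)w[k+1].
$$

Both tests are then passed, while $v$ has power $4\sigma_w^2$.

## VII. The Security Guarantee: The SISO ARX and ARMAX Cases

Let $\mathcal A,\mathcal B,\mathcal C$ be polynomials in the backward shift, with $\mathcal A$ and $\mathcal C$ having constant term 1, and with $\mathcal B$ and $\mathcal C$ strictly minimum phase. Consider the scalar plant $\mathcal Ay[k]=\mathcal Bu[k-l]+\mathcal Cw[k]$, with delay $l\ge1$ and reports $z[k]=\phi_k(\theta,y^k)$.

In [1], the actuator adds the filtered watermark $\mathcal B^{-1}\mathcal Ce$ to the nominal input $u^g[k]=g_k(z^k)$. The output then obeys the first equation below, and the actuator computes its prediction error $r$ from the second:

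$$
\begin{aligned}
\mathcal Ay[k]&=\mathcal Bu^g[k-l]+\mathcal Cs[k],\qquad s[k]:=e[k-l]+w[k],\\
\mathcal Az[k]&=\mathcal Bu^g[k-l]+\mathcal Cr[k].
\end{aligned}
$$

As in [1], $r=s$ at negative times, and the distortion is $v=\mathcal C(r-s)$. We include the initial conditions in $\theta$, which is independent of the pairs $(e[k-l],w[k])$, $k\geq0$. The tests are those of Section V, with $b=1$ and with $e[k-l]$ in place of $e[k]$. The ARX model is the case $\mathcal C=1$, $l=1$, after rescaling the watermark.

**Theorem 3** ([1, Theorems 3(1) and 4]). *In this model with Gaussian $e$ and $w$, almost surely, if both tests are passed, then $v$ has zero power.*

*Proof.* The recursions determine $y$, $z$ and $r$ from $(\theta,s)$, so (2) holds. The proof of Theorem 1 then shows that $r-s$ has zero power. So does $v$, being a finite linear combination of shifts of $r-s$. ∎

## VIII. Extension to Non-Gaussian Noise

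Return to the scalar system and tests of Section V. Now let $w$ have any distribution with mean zero and finite variance. Following [1], match the watermark to the noise, so that $be[k]$ has the same law as $w[k+1]$. Then $\Sigma=2\sigma_w^2$.

**Theorem 4** ([1, Theorem 7]). *With $b\neq0$ and a matched watermark, almost surely, if both tests are passed, then $v$ has zero power.*

*Proof.* Here $G=1/(2b)$, so $be'[k]=w[k+1]$. The mirror exchanges the two i.i.d. summands of $s[k]$, and (3) follows. The proof of Theorem 1 used Gaussianity only through (3). ∎

## IX. Extension to Disclosed Watermarks and Partial Observations

Property (2) can fail if past values of the watermark influence the sensors other than through $s$. For Gaussian noise, the following standard exponential-moment argument then takes the place of Lemma 1.

**Lemma 2.** *Let $\rho$ and $\eta$ be real random sequences. Suppose that each $\eta[k]$ is $\mathcal N(0,c_k)$ with $c_k\le c$, and is independent of $(\rho^k,\eta^{k-1})$. Almost surely, if $\rho$ has finite power, then $\langle\rho,\eta\rangle=0$.*

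*Proof.* For real $\lambda$, put

$$
L_T=\exp\sum_{k<T}\Big(\lambda\rho[k]\eta[k]-\tfrac12\lambda^2c_k\rho[k]^2\Big).
$$

Integrating out $\eta[T-1]$ gives $\mathbb EL_T=\mathbb EL_{T-1}=\dots=1$. Thus $\sum_{T\geq1} L_T/T^2$ has finite mean, and almost surely $L_T\le T^2$ for all large $T$. Taking logarithms,

$$
\limsup_{T\to\infty}\frac{\lambda}{T}\sum_{k<T}\rho[k]\eta[k]\le\frac{\lambda^2c}{2}\limsup_{T\to\infty}\frac1T\sum_{k<T}\rho[k]^2 .
$$

Divide by $|\lambda|$, take $\lambda=\pm1/j$, and let the integer $j$ tend to infinity. ∎

### A. Disclosed watermarks

The model of [1] never discloses the watermark, but the filtration in its proof contains $e^{k-2}$ at time $k$. Giving this information to the sensors does no harm.

**Theorem 5.** *Theorems 1 and 2 remain true for reports $z[k]=\phi_k(\theta,x^k,e^{k-2})$.*

*Proof.* Both $r^k$ and $\xi^{k-1}$ are functions of $(\theta,s^k,e^{k-1})$, of which $\xi[k]$ is independent. If the tests are passed, $r$ has finite power, so Lemma 2 applied to each pair of coordinates gives $\langle r,\xi\rangle=0$. Hence $\langle r,Gs\rangle=\langle r,e\rangle$, which is all that the two proofs took from Lemma 1. ∎

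### B. SISO systems with partial observations

Let $m=1$. Suppose that the sensor sees only the scalar $y[k]=Cx[k]+\varepsilon[k]$, where $\varepsilon$ is i.i.d. with mean zero, and reports $z[k]=\phi_k(\theta,y^k)$. Now $\theta$ is the sensor's private randomness alone. The objects $x[0],w,\varepsilon,e$ are Gaussian, and they and $\theta$ are mutually independent.

The actuator runs the Kalman filter on the reports:

$$
\begin{aligned}
\nu_F[k]&=z[k+1]-C(A\hat x_F[k]+Bu[k]),\\
\hat x_F[k+1]&=A\hat x_F[k]+Bu[k]+K_k\nu_F[k].
\end{aligned}
$$

The same filter run on $y$ defines $\hat x_R$ and $\nu_R$. We use the standard fact that the true innovations $\nu_R[k]$ are independent zero-mean Gaussians, jointly independent of $(\theta,y[0],e)$ [10]. As in [1], the filter is taken to have a steady state: $K_k\to K$ and $\operatorname{Var}\nu_R[k]\to\sigma_R^2$.

Put $p[k]=K_k\nu_F[k]$. The distortion is $v[k+1]=K_k(\nu_F[k]-\nu_R[k])$, and the tests are as follows.

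1. **Actuator Test 1:** $\langle p,e\rangle=0$.
2. **Actuator Test 2:** $\langle p,p\rangle=\sigma_R^2KK^\top$.

**Theorem 6** ([1, Theorem 5], with the added hypothesis $CB\neq0$). *In this model, suppose that $CB\ne0$. Almost surely, if both tests are passed, then $v$ has zero power.*

*Proof.* By the Cauchy–Schwarz inequality, convergent coefficients may be replaced by their limits in averages of products of finite-power sequences. If $K=0$, then $p[k]$ and $K_k\nu_R[k]$ both have zero power, and we are done. Otherwise $\nu_F[k]=K_k^\top p[k]/\|K_k\|^2$ for large $k$, so the tests give $\langle\nu_F,e\rangle=0$ and $\langle\nu_F,\nu_F\rangle=\sigma_R^2$.

Set $b=CB$, $s=be+\nu_R$, $r=be+\nu_F$ and $\Sigma=b^2\sigma_e^2+\sigma_R^2$. With the strong law, we obtain

$$
\langle r,r\rangle=\langle s,s\rangle=\Sigma,\qquad\langle r,e\rangle=b\sigma_e^2.
$$

We also have

$$
\begin{aligned}
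y[k+1]&=CA\hat x_R[k]+bg_k(z^k)+s[k],\\
r[k]&=z[k+1]-CA\hat x_F[k]-bg_k(z^k).
\end{aligned}
$$

Both state estimates at time $k$ are functions of $(y^k,z^k,e^{k-1})$. By induction, $r^k$ is therefore a function of $H_k:=(\theta,y[0],s^k,e^{k-1})$.

Let $\xi[k]=e[k]-G_ks[k]$, where $G_k=b\sigma_e^2/\operatorname{Var}s[k]$. This zero-mean Gaussian has variance at most $\sigma_e^2$ and is independent of $H_k$, while $\xi^{k-1}$ is a function of $H_k$. Lemma 2 gives $\langle r,\xi\rangle=0$. Since $G_k\to b\sigma_e^2/\Sigma\neq0$, it follows that $\langle r,s\rangle=\Sigma$. So $r-s=\nu_F-\nu_R$ has zero power, and so does $v$. ∎

**Remark.** The statement in [1] omits the hypothesis $CB\neq0$, but it fails without it. Take the observable system

$$
x_1[k+1]=x_2[k]+w_1[k+1],\qquad x_2[k+1]=u[k]+w_2[k+1],\qquad y=x_1+\varepsilon,
$$

with $g\equiv0$, unit noise variances and $\sigma_e^2=3$. For $k\ge1$, the filter predicts $y[k+1]$ by $e[k-1]$ whatever the reports, with $\sigma_R^2=3$ and $K_k=(2/3,0)^\top$. The report $z\equiv0$ gives $\nu_F[k]=-e[k-1]$ and passes both tests. Yet $v[k+1]=-Ky[k+1]$ has power $8/3$. Delays of this kind are handled in [6], for the attacks considered there, by testing the correlation at a later lag.

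## X. Conclusion

For fully observed Gaussian systems with an input matrix of full row rank, the guarantee of dynamic watermarking follows from a symmetry. The sensors cannot distinguish the watermark from its mirror image, and a report of the right power that correlates correctly with both must agree with the true residual up to zero power. The control policy and the attack enter only through (2), and the shape of the noise distribution only through (3). Like the original theorem, the argument is asymptotic and gives no bound on detection delay.
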